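# How many completed data sets does double sampling need? Lower and upper bounds for reusing a complete-data estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double sampling addresses informative missingness by following up a fraction $\epsilon$ of the incomplete records in a study of size $n$. Levis et al. (2022) converted complete-data influence functions into efficient estimators for this design. We ask whether an arbitrary bounded complete-data estimator can be converted by running it on $M$ constructed data sets, as in multiple imputation. We assume that follow-up succeeds and that the probability of missingness, given the complete data, is bounded away from one. A single run matches the accuracy of about $\epsilon n$ complete records. We show that, for a fixed error tolerance and $M$ between a large constant and $e^{cn}$, the best conversion matches $\epsilon n+\Theta(\sqrt{n\log M})$ complete records. Suppose next that the complete-data density is bounded below and has Hölder smoothness $0<s<d/2$ in $d$ covariates. Matching $\rho n$ records, for fixed $\rho$ strictly between $\epsilon$ and the level attained by influence functions, then requires $\log M$ of order $n^{1-2s/d}$. This order suffices up to a factor $(\log n)^{2s/d}$. The lower bounds are worst-case over estimators. They hold with a single missing binary outcome, for every adaptive follow-up design with the same budget and every rule for combining the runs.

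**Key words:** Double sampling; Extrapolation; Missing data; Multiple imputation; Query complexity.

## 1. Introduction

Following up a subsample of nonrespondents is an old remedy for data missing not at random (Hansen and Hurwitz, 1946). Levis et al. (2022) developed it for causal inference with electronic health records (EHR). In their treatment of general coarsening, they set the goal of turning a complete-data estimator into one that needs only the double sample. They achieve this for smooth functionals by transforming the influence function.

Many analyses have no tractable influence function. A program may remove apparent duplicates, match patients, tune a model and threshold the result. The usual recourse is to leave the program alone and run it on several constructed data sets. Multiple imputation does this (Rubin, 1987), as does inverse sampling, which repeatedly extracts simple random samples from a complex one (Hinkins et al., 1997; Rao et al., 2003). It is well understood that a particular imputation model can be ill-suited to a particular analysis (Meng, 1994). To our knowledge, it has not been determined how many runs are needed by the best procedure that serves all analyses.

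The closest lower bounds concern the production of a single data set. They include the limits of sample amplification (Axelrod et al., 2020, 2022) and the failure of asymptotic equivalence at low smoothness (Brown and Zhang, 1998). These do not determine what can be gained by combining many data sets, each of which may have the wrong distribution. A trade-off between sample size and evaluations of a black-box statistic has been studied in differential privacy (Steinke and Steinke, 2025), where the obstacle is a privacy constraint.

Here we determine this trade-off for double sampling and bounded estimators. We first prove a lower bound that allows the follow-up design, the constructed data sets and the combining rule all to be adaptive. We then give two analysis strategies. On the scale of $\log M$, the first matches the lower bound up to a constant when no smoothness is assumed. The second matches it up to a logarithmic factor under Hölder smoothness below $d/2$, when the gain sought is a fixed fraction of $n$.

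We borrow several ideas. The lower bound uses bumps with random signs, as in Robins et al. (2009), and discounts repeated records, as in arguments for sample amplification. The upper bounds extrapolate in an artificial sampling parameter, in the spirit of Good and Toulmin (1956), Cook and Stefanski (1994) and Moitra and Saks (2013). Nearly positive signed kernels were used for statistical reductions by Lou et al. (2024). The lower bound is proved in the text, and the upper bounds in Appendices A and B.

## 2. A hypothetical study with a fixed analysis program

### 2.1 Setting, notation and terminology

Consider an EHR-based comparison of two treatments. The *complete data* are $X=(L,A,Y)\sim P_c$, with covariates $L\in[0,1]^d$, binary treatment $A$ and binary outcome $Y$. Write $\mathcal X$ for the sample space, and let $R$ indicate that $Y$ is recorded. At the first stage we see $n$ independent copies of $(L,A,R,RY)$, of which $n_0$ are incomplete. Contacting a patient reveals the outcome.

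Fix $\epsilon,q\in(0,1)$ and $B\ge2$, and consider the following conditions on the law $P$ of $(X,R)$.

**Assumption 1 (Bounded missingness).** $P(R=0\mid X)\le q$ almost surely.

**Assumption 2 (Smooth complete data).** $P_c$ has a density $f\ge1/B$ with respect to the uniform probability on $\mathcal X$. Each $f(\cdot,a,y)$ has Hölder norm of order $s$ at most $B$.

Let $\mathcal P_0$ be the model defined by Assumption 1. For $s>0$, let $\mathcal P_s$ be the model defined by both assumptions. In either model, missingness may depend on $Y$ and need not be smooth.

An *analysis program* is a measurable map $T:\mathcal X^N\to[-1,1]$. A *conversion with $M$ calls* is a randomized procedure that does three things:

- It sees the first-stage data and contacts some number $m$ of patients.
- It evaluates $T$ on at most $M$ data sets of its own making.
- It reports a number $\widehat\theta$.

The conversion has no other access to $T$. Contacts and calls may be interleaved, and each may depend on everything seen before. The follow-up budget is

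$$
\mathbb E(m-\epsilon n_0)_+\le\sqrt n\qquad\text{for every }P\text{ and }T. \tag{1}
$$

This permits any design with at most $\epsilon n_0$ contacts. It also permits *Bernoulli follow-up*, in which each incomplete record is selected independently with probability $\epsilon$.

Write $\|\cdot\|_2$ for the root mean square. A conversion *matches $N$ complete records with tolerance $\alpha$* on a model $\mathcal P$ if

$$
\|\widehat\theta-\theta\|_2\le\|T(X_1,\dots,X_N)-\theta\|_2+\alpha \tag{2}
$$

for all programs $T$, all $P\in\mathcal P$ and all $\theta\in[-1,1]$, where the $X_i$ are independent draws from $P_c$. Here $\theta$ stands for whatever $T$ is meant to estimate. The conversion may depend on $n$, $N$, $\alpha$ and the model.

Let $M^*(\mathcal P,N,\alpha)$ be the least number of calls for which (2) is possible. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the fixed parameters, and their values may change between occurrences.

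### 2.2 Analysis strategy #1

Under Bernoulli follow-up, let $S$ indicate a contact and put $W=R+S/\epsilon$. Then $X$ is observed whenever $W>0$, and

$$
0\le W\le1/\epsilon,\qquad \mathbb E(W\mid X)=1,\qquad \mathbb E(W^2\mid X)\le\kappa:=1-q+q/\epsilon. \tag{3}
$$

Keep record $i$ with probability $\epsilon W_i$. The number kept is $\mathrm{Bin}(n,\epsilon)$, and given that number, the kept records are independent draws from $P_c$. Run $T$ on the first $N$ of them, and report zero if there are too few. By Hoeffding's inequality, this single call satisfies (2) whenever $N\le\epsilon n-\sqrt{n\log(1/\alpha)}$.

### 2.3 The potential for improvement

Strategy #1 discards many of the initially complete records. In contrast, Proposition A.3 of Levis et al. (2022) implies that double sampling inflates the efficiency bound of a smooth functional by a factor of at most $\kappa$. Equality holds for the mean of $Y$ when $Y$, $R$ and $(L,A)$ are independent and $P(R=0)=q$.

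Influence functions therefore deliver the equivalent of $n/\kappa$ complete records, a version of the effective sample size of Kish (1965). Note that $\epsilon<1/\kappa<1$. For $q=1/4$ and $\epsilon=1/7$, the comparison is between $0.14n$ and $0.40n$ records. We ask how many calls are needed to move from the first figure toward the second.

## 3. The number of completed data sets

### 3.1 Lower bound

Call a conversion an *averaging rule* if it reports a convex combination of values of $T$, with the contacts, data sets and weights all chosen without consulting $T$.

**Theorem 1.** *Let $\epsilon n<N\le n$ and $\Delta=N-\epsilon n$. Consider either of two cases:*

1. *$\mathcal P=\mathcal P_0$ and $D=q^2\Delta^2/(16n)$.*
2. *$\mathcal P=\mathcal P_s$ with $0<s<d/2$, $N\ge\rho n$ for a fixed $\rho>\epsilon$, and $D=c_0n^{1-2s/d}$ for a sufficiently small constant $c_0>0$.*

*Suppose that a conversion makes at most $e^{D/64}$ calls, or is an averaging rule with any number of calls. Then there are a program $T$ and a law $P\in\mathcal P$ such that, with $\chi(P_c)=\mathbb E\,T(X_1,\dots,X_N)$,*

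$$
\mathbb E\{T(X_1,\dots,X_N)-\chi(P_c)\}^2\le128/D\quad\text{under every complete-data law},
$$

*whereas*

$$
\mathbb E_P\{\widehat\theta-\chi(P_c)\}^2\ge1-C/\sqrt D.
$$

*The constant $C$ is absolute.*

*Proof.* We may assume $D\ge128$, since otherwise the claim is trivial for large $C$. Put $q'=q/2$ and define $h>0$ by $D=(q'h\Delta)^2/n$.

*The laws.* Let $k$ be the least $d$th power of an integer with $k\ge8n^2/\Delta$. Divide $[0,1]^d$ into $k$ equal cubes. Choose $\phi:[0,1]^d\to[0,1]$ with $\int\phi\ge1-\Delta/(8n)$, as follows. In case 1, take $\phi=1$. In case 2, take a fixed smooth function supported in the open cube, with integral at least $1-(\rho-\epsilon)/8$.

Let $\phi_j$ be the copy of $\phi$ on cube $j$. For $\omega\in\{-1,1\}^k$, put $u_\omega=h\sum_j\omega_j\phi_j$. Write $V=(2A-1)(2Y-1)$. Under $P_\omega$, let $L$, $A$ and $R$ be independent, with $L$ and $A$ uniform and $P_\omega(R=0)=q'$, and let

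$$
\mathbb E(V\mid L,A,R)=(1-R)u_\omega(L).
$$

The complete-data density is $1+q'v\,u_\omega(l)$, and $P_\omega(R=0\mid X)\le q'(1+h)$.

In case 1, $h=1/2$, so $P_\omega\in\mathcal P_0$. In case 2, $k\le Cn$ and $h\le C\sqrt{c_0}\,n^{-s/d}$. The Hölder norm of $u_\omega$ is then at most $Chk^{s/d}\le C\sqrt{c_0}$. For small $c_0$, we again have $h\le1/2$, and $P_\omega\in\mathcal P_s$.

*The programs.* For a data set $\xi$, let $z_j(\xi)$ be the value of $V$ for the record in cube $j$ if there is exactly one such record. Otherwise let $z_j(\xi)=0$. Define

$$
Z_\omega(\xi)=\frac1\Delta\left\{\frac1{q'h}\sum_j\omega_jz_j(\xi)-\epsilon n\right\},
\qquad
T_\omega=\min\{1,(8Z_\omega-4)_+\}.
$$

Thus $T_\omega=0$ when $Z_\omega\le1/2$, and $T_\omega=1$ when $Z_\omega\ge5/8$.

Changing one record changes $\sum_j\omega_jz_j$ by at most 2. Under any complete-data law, the Efron–Stein inequality gives $\mathrm{Var}(Z_\omega)\le2/D$. Hence $\mathrm{Var}(T_\omega)\le128/D$, which is the first claim for both $T_\omega$ and $-T_\omega$.

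For $N$ complete records drawn under $P_\omega$,

$$
\mathbb E\sum_j\omega_jz_j=Nq'h\Big(\int\phi\Big)(1-1/k)^{N-1}\ge q'h(N-\Delta/4).
$$

So $\mathbb EZ_\omega\ge3/4$, and Chebyshev's inequality gives

$$
\chi_\omega:=\mathbb E_{P_\omega}T_\omega\ge1-128/D. \tag{4}
$$

*What the conversion learns.* Draw $\omega$ uniformly, generate the data under $P_\omega$, and run the conversion on the program that always returns zero. Let $\mathcal T$ consist of the first-stage data, the random seed and the follow-up answers. Every data set submitted in this run is determined by $\mathcal T$.

The law of the first-stage data does not depend on $\omega$, and each contact is determined by the seed and the past. The likelihood of $\mathcal T$ is therefore proportional to

$$
\prod_{i\text{ contacted}}\{1+V_iu_\omega(L_i)\}.
$$

It follows that the $\omega_j$ are independent given $\mathcal T$, with

$$
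\mathbb E(\omega_j\mid\mathcal T)=\tanh\Big[\sum_{i\text{ contacted}}\operatorname{artanh}\{h\phi_j(L_i)V_i\}\Big].
$$

Since $|\tanh(x+y)|\le|\tanh x|+|\tanh y|$, we obtain

$$
\sum_j|\mathbb E(\omega_j\mid\mathcal T)|\le mh. \tag{5}
$$

Let $\mathcal G=\{m\le q'(\epsilon n+\Delta/4)\}$. Since $n_0\sim\mathrm{Bin}(n,q')$, the budget (1) gives $\mathbb E(m-q'\epsilon n)_+\le2\sqrt n$. By Markov's inequality, $\Pr(\mathcal G^c)\le8h/\sqrt D\le4/\sqrt D$.

On $\mathcal G$, inequality (5) gives $\mathbb E\{Z_\omega(\xi)\mid\mathcal T\}\le1/4$ for each submitted $\xi$. At most $N$ of the $z_j(\xi)$ are nonzero, so Hoeffding's inequality yields

$$
\Pr\{T_\omega(\xi)\ne0\mid\mathcal T\}\le\exp\left\{-\frac{(q'h\Delta/4)^2}{2N}\right\}\le e^{-D/32}\quad\text{on }\mathcal G. \tag{6}
$$

*Conclusion.* Suppose that there are at most $e^{D/64}$ calls. With probability at least $1-4/\sqrt D-e^{-D/64}$, the program $T_\omega$ vanishes on every submitted data set. On this event, the runs with $T_\omega$ and with $-T_\omega$ both coincide with the zero run. They report the same number $x$, and

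$$
\tfrac12\{(x-\chi_\omega)^2+(x+\chi_\omega)^2\}\ge\chi_\omega^2.
$$

By (4), the risk averaged over $\omega$ and the sign is at least $1-C/\sqrt D$. Some $\omega$ and some sign attain this bound.

For an averaging rule applied to $T_\omega$, inequality (6) gives $\mathbb E|\widehat\theta|\le4/\sqrt D+e^{-D/32}$, averaged over $\omega$. Together with (4), this gives the same conclusion. ∎

### 3.2 The lower bound in practice

First, the failure is more than a loss of efficiency. When $D\to\infty$, the program is uniformly consistent on complete data. Its converted version has mean squared error at least $1-o(1)$, which is no better than ignoring the data and reporting zero.

Second, the program has a simple description. It removes records that share a covariate cell, and asks whether the rule "treat where $\omega_j=1$" beats the opposite rule by a set margin. A conversion cannot supply enough evidence in favor of the rule, because each contact informs only one cell.

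Third, the point estimates of multiple imputation and inverse sampling are averaging rules, so further imputations or subsamples do not help them. Allowing data sets of other sizes does not help either. Extend $T_\omega$ by reading at most the first $N$ records, and the proof is unchanged.

Finally, the program and its estimand depend on $n$ and on the conversion. Theorem 1 concerns procedures meant to work for all programs. It does not conflict with results for a fixed smooth functional.

### 3.3 Analysis strategy #2

To obtain $rn$ records with $r>\epsilon$, strategy #1 would have to keep each contacted patient with probability $r/\epsilon>1$. However, given the data, the expected output of the program is a polynomial in $r$. Strategy #2 estimates this polynomial by resampling at several feasible values of $r$, and then extrapolates. Appendix A shows that an interpolating polynomial of degree of order $\Delta^2/n+\log(1/\alpha)$ is enough.

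**Theorem 2.** *Fix $\rho\in(\epsilon,1/\kappa)$. There are constants $c,C>0$ such that, for all large $n$, all $\alpha\in[1/n,1/2]$ and all integers $N\in[\epsilon n+C\sqrt n,\ \rho n]$,*

$$
c\,\frac{(N-\epsilon n)^2}{n}\ \le\ \log M^*(\mathcal P_0,N,\alpha)\ \le\ C\left\{\frac{(N-\epsilon n)^2}{n}+\log\frac1\alpha\right\}.
$$

*The upper bound is attained with Bernoulli follow-up.*

The lower bound follows from Theorem 1. Indeed, (2) would give a root mean squared error of at most $\sqrt{128/D}+1/2$, which is impossible with $e^{D/64}$ calls once $D$ exceeds an absolute constant.

Fix $\alpha\le1/2$, and let $M$ lie between a large constant and $e^{cn}$ for a small $c>0$. Theorems 1 and 2 show that the largest $N\le n$ that can be matched with $M$ calls is

$$
N=\epsilon n+\Theta\big(\sqrt{n\log M}\big).
$$

Polynomially many calls therefore add only $O(\sqrt{n\log n})$ records to strategy #1. Closing any fixed proper fraction of the gap to $n/\kappa$ takes $e^{\Theta(n)}$ calls.

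### 3.4 Analysis strategy #3

Under Assumption 2, a record can be moved a short distance with little effect on its distribution. Strategy #3 uses this to pool records in cells containing about $\log n$ patients. The infeasible retention probabilities of contacted patients are offset by the small ones of their initially complete neighbors. As a result, the signed distribution of each pooled count is very nearly a probability distribution. Extrapolation then only has to undo the movement within cells. Appendix B gives the construction.

**Theorem 3.** *Fix $0<s<d/2$ and $\rho\in(\epsilon,1/\kappa)$, and let $N=\lceil\rho n\rceil$. There are constants $c,C>0$ such that, for all large $n$ and all $\alpha\in[1/n,1/2]$,*

$$
c\,n^{1-2s/d}\ \le\ \log M^*(\mathcal P_s,N,\alpha)\ \le\ C\,n^{1-2s/d}(\log n)^{2s/d}.
$$

*The upper bound is attained with Bernoulli follow-up.*

The lower bound again follows from Theorem 1. For a Lipschitz density in ten covariates, for example, the number of calls is $\exp\{n^{0.8+o(1)}\}$.

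The exponent is not the one suggested by density estimation. The minimax squared error for estimating $f$, multiplied by $n$, is of order $n^{d/(2s+d)}$, and $1-2s/d<d/(2s+d)$. What governs the number of calls is the error of approximating $f$ at the spacing between neighboring records.

**Table 1.** Summary of the strategies, for fixed $\alpha$ and fixed $\rho\in(\epsilon,1/\kappa)$.

| Strategy | Assumptions | Records matched | $\log M$ used | $\log M$ necessary |
|---|---|---|---|---|
| #1 | None | $\epsilon n-O(\sqrt n)$ | $0$ | $0$ |
| #2 | 1 | $\epsilon n+\Delta\le\rho n$, with $\Delta\ge C\sqrt n$ | $C\Delta^2/n$ | $c\Delta^2/n$ |
| #3 | 1 and 2, with $s<d/2$ | $\rho n$ | $Cn^{1-2s/d}(\log n)^{2s/d}$ | $cn^{1-2s/d}$ |

## 4. Conversions under arbitrary coarsening

The upper bounds use only that the pairs $(X_i,W_i)$ are independent and identically distributed, that (3) holds, and that $X_i$ is seen when $W_i>0$. They therefore apply to any coarsening mechanism, with $R$ indicating a complete record, provided that follow-up recovers all of $X$.

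The proof for strategy #2 allows any standard Borel space $\mathcal X$. The proof for strategy #3 allows any product of $[0,1]^d$ with a finite set. This includes continuous outcomes and missing confounders, with $d$ counting all continuous coordinates. Theorem 1 shows that the cost in calls is already incurred when only one binary variable can be missing.

## 5. Discussion

The transformation of Levis et al. (2022) uses the form of the estimator through its influence function. Our results measure the cost of doing without such knowledge. In the unrestricted model, and under smoothness below $d/2$, no general-purpose conversion with polynomially many calls improves on a single subsample by a fixed fraction of $n$. No averaging rule does so with any number of calls. Extrapolation does, with nearly the fewest calls possible on the logarithmic scale.

Strategies #2 and #3 serve to show that the lower bounds are nearly sharp. We have counted calls only, and make no claim about other computation or about performance in small samples.

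We have not determined the constant in the square-root law, or whether the logarithmic factor in Theorem 3 is necessary. The trade-off under smoothness when $N-\epsilon n=o(n)$ also remains open. It would be useful to identify broad classes of programs for which few calls suffice.

## Appendix A. Extrapolation and the proof of Theorem 2

### A.1 Setup

Fix $\bar r\in(\rho,1/\kappa)$. Choose $\delta,\vartheta\in(0,1)$ with

$$
\bar r\kappa(1+12\sqrt\delta)^2<\vartheta, \tag{A.1}
$$

and put $t_0=\epsilon\delta/2$.

Adjoin to $\mathcal X$ a symbol $*$ that represents a deleted record. Write $[x]$ for the point mass at $x$. For $r\in[\epsilon,\bar r]$, let $Q=rP_c+(1-r)[*]$.

Define $G$ on $(\mathcal X\cup\{*\})^n$ as the average of $T$ over all ordered selections of $N$ undeleted entries. Set $G=0$ if there are fewer than $N$ such entries. Then $G$ depends only on the multiset of undeleted entries, and Jensen's inequality gives

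$$
\|G-\theta\|_{L^2(Q^n)}\le\|T-\theta\|_2+\Pr\{\mathrm{Bin}(n,r)<N\}^{1/2}. \tag{A.2}
$$

Let $K$ be a random complex measure on $\mathcal X\cup\{*\}$, with total mass one and uniformly bounded total variation. Write $Kg=\int g\,dK$. Call $K$ *$h$-accurate* if every bounded complex function $g$ with $g(*)=0$ satisfies

$$
\mathbb E|Kg|^2\le\vartheta\,Q|g|^2,\qquad|\mathbb EKg-Qg|\le h\,(Q|g|^2)^{1/2}. \tag{A.3}
$$

### A.2 Stability and extrapolation

**Lemma A.1.** *If $K_1,\dots,K_n$ are independent and $h$-accurate, then every bounded $F$ satisfies*

$$
\mathbb E\,|(K_1\otimes\cdots\otimes K_n)F|^2\le\exp\left\{\frac{nh^2}{(1-\vartheta)(1-r)}\right\}Q^n|F|^2.
$$

*Proof.* For a function $g$ of one coordinate, write $g=g(*)+g_0$ and $x^2=Q|g_0|^2$. Expanding both squares and using (A.3),

$$
\mathbb E|Kg|^2-Q|g|^2\le2|g(*)|hx-(1-\vartheta)x^2\le\frac{h^2|g(*)|^2}{1-\vartheta}.
$$

Also, $|g(*)|^2\le Q|g|^2/(1-r)$. This proves the case $n=1$. Apply it to each coordinate in turn, using independence and Fubini's theorem. ∎

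Suppose now that each record, with some independent randomization, determines a measure $K_i(t)$ that is affine in $t\in\mathbb C$ and real for real $t$. Let $\Lambda_t$ be the image of $\bigotimes_iK_i(t)$ under the map that discards the order of the entries and the symbols $*$. Let $\|\Lambda_t\|$ be its total variation norm, which equals one for a probability measure.

**Lemma A.2.** *Assume that:*

- *$K_i(t)$ is $h$-accurate for $|t|\le1+\delta$;*
- *$K_i(1)$ is $0$-accurate;*
- *$\mathbb E\|\Lambda_t\|\le H$ for $t\in[0,t_0]$.*

*Then for $0<\alpha\le1/2$ there is a conversion with*

$$
\log M\le C\{nh^2+\log H+\log(1/\alpha)\}
$$

*and $\|\widehat\theta-\theta\|_2\le\|G-\theta\|_{L^2(Q^n)}+\alpha/2$ for all $T$ and all $\theta\in[-1,1]$.*

*Proof.* The random function $\Gamma(t)=\Lambda_tG$ is a polynomial in $t$. Lemma A.1, applied to $G-\theta$ and to $G$, gives

$$
\|\Gamma(1)-\theta\|_2\le\|G-\theta\|_{L^2(Q^n)},\qquad\sup_{|t|\le1+\delta}\|\Gamma(t)\|_2\le e^{Cnh^2}.
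$$

Take nodes $x_j=jt_0/\ell$ for $j=0,\dots,\ell$. The Lagrange weights for evaluation at 1 are $w_j=\prod_{i\ne j}(1-x_i)/(x_j-x_i)$. They satisfy

$$
\sum_j|w_j|\le\sum_j\frac{(\ell/t_0)^\ell}{j!(\ell-j)!}\le(2e/t_0)^\ell.
$$

Hermite's remainder formula gives

$$
\Gamma(1)-\sum_jw_j\Gamma(x_j)=\frac1{2\pi\mathrm i}\oint_{|t|=1+\delta}\frac{\Gamma(t)}{t-1}\prod_j\frac{1-x_j}{t-x_j}\,dt.
$$

On the contour, $|t-x_j|\ge1+\delta/2$. By Minkowski's inequality, the remainder has root mean square at most $(2/\delta)(1+\delta/2)^{-\ell}e^{Cnh^2}$. This is at most $\alpha/6$ for $\ell=\lceil C'\{nh^2+\log(1/\alpha)\}\rceil$ with $C'$ large enough.

To estimate $\Gamma(x_j)$, draw a multiset from $|\Lambda_{x_j}|/\|\Lambda_{x_j}\|$. Evaluate $T$ on a random ordered selection of $N$ of its entries, using zero if there are too few. Multiply the result by $\|\Lambda_{x_j}\|$ and by the sign of $\Lambda_{x_j}$ at the draw. This takes at most one call, and is unbiased for $\Gamma(x_j)$ given the $K_i$. Average $M'$ independent repetitions to obtain $\widehat\Gamma_j$. Let $\widehat\theta$ be $\sum_jw_j\widehat\Gamma_j$, truncated to $[-1,1]$.

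Put $H'=144(\ell+1)H/\alpha^2$. By Markov's inequality, the event $\max_j\|\Lambda_{x_j}\|>H'$ has probability at most $\alpha^2/144$. Since $|\widehat\theta-\theta|\le2$, this event contributes at most $\alpha/6$ to the root mean squared error.

Off this event, the Monte Carlo error has conditional root mean square at most $(2e/t_0)^\ell H'/\sqrt{M'}$. Take the least $M'$ that makes this at most $\alpha/6$. The three errors sum to at most $\alpha/2$, and $M=(\ell+1)M'$ obeys the stated bound. ∎

### A.3 The upper bound in Theorem 2

Define $r$ by $rn=N+\sqrt{n\log(2/\alpha)}$. For large $n$, we have $r\in[\epsilon,\bar r]$. By Hoeffding's inequality, the last term in (A.2) is at most $\alpha/2$. Set

$$
r_0=(2\epsilon-r)_+,\qquad r_t=r_0+t(r-r_0),\qquad K_i(t)=[*]+r_tW_i([X_i]-[*]).
$$

If $g(*)=0$, then (3) gives $\mathbb EK_i(t)g=r_tP_cg$ and $\mathbb E|K_i(t)g|^2\le|r_t|^2\kappa P_c|g|^2$.

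For $|t|\le1+\delta$, we have $|r_t|\le(1+\delta)r$ and $|r_t-r|\le6(r-\epsilon)$. By (A.1), $K_i(t)$ is therefore $h$-accurate with $h=6(r-\epsilon)/\sqrt\epsilon$. Also, $K_i(1)$ is $0$-accurate.

For $t\in[0,t_0]$, we have $0\le r_t\le\epsilon$. Each $K_i(t)$ is then a probability measure, so we may take $H=1$. Since $nh^2\le C\{(N-\epsilon n)^2/n+\log(1/\alpha)\}$, Lemma A.2 and (A.2) complete the proof. ∎

## Appendix B. Results under Assumption 2

### B.1 Near positivity of pooled counts

For real $p_1,\dots,p_{n'}$, write

$$
\prod_{i=1}^{n'}(1-p_i+p_iz)=\sum_la_lz^l,\qquad\mathsf H=\sum_l|a_l|.
$$

The coefficients $a_l$ sum to one, but they can be negative if some $p_i$ lie outside $[0,1]$.

**Lemma B.1.** *Let the $p_i$ be the points of a Poisson process on $[-B_0,B_0]$ with intensity $\nu$. Suppose that $\nu$ has total mass at most $B_0\lambda$ and that $\int p(1-p)\,d\nu\ge\lambda/B_0$. Then, for all large $\lambda$,*

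$$
\mathbb E\,\mathsf H\le1+Ce^{-c\lambda}.
$$

*The constants and the threshold for $\lambda$ depend only on $B_0$.*

*Proof.* For real $p$ and $x$,

$$
|1-p+pe^{\mathrm ix}|^2=1-2p(1-p)(1-\cos x)\le e^{-2p(1-p)(1-\cos x)}. \tag{B.1}
$$

Let $\mathcal G$ be the event that $n'\le2B_0\lambda$ and $\sum_ip_i(1-p_i)\ge\lambda/(2B_0)$. Chernoff's bound for Poisson sums of bounded terms gives $\Pr(\mathcal G^c)\le Ce^{-c\lambda}$.

We first work on $\mathcal G$. For real $u$ near zero, define

$$
\Psi(u)=\sum_i\log(1-p_i+p_ie^u),\qquad p_i(u)=\frac{p_ie^u}{1-p_i+p_ie^u}.
$$

Then $\Psi(0)=0$, $\Psi'(u)=\sum_ip_i(u)$ and $\Psi''(u)=\sum_ip_i(u)\{1-p_i(u)\}$. Near zero, $|p_i(u)-p_i|\le C|u|$. Hence there is $u_0=u_0(B_0)>0$ such that, for $|u|\le u_0$, all the denominators are at least $1/2$ and

$$
\lambda/(4B_0)\le\Psi''(u)\le B_0\lambda/2.
$$

For such $u$, Cauchy's formula gives

$$
a_l=\frac{e^{\Psi(u)-lu}}{2\pi}\int_{-\pi}^{\pi}e^{-\mathrm ilx}\prod_i\{1-p_i(u)+p_i(u)e^{\mathrm ix}\}\,dx. \tag{B.2}
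$$

By (B.1), the integrand has modulus at most $\exp\{-2\Psi''(u)x^2/\pi^2\}$.

Suppose that $\Psi'(-u_0)\le l\le\Psi'(u_0)$. Choose $u$ with $\Psi'(u)=l$, and substitute $x=y/\sqrt{\Psi''(u)}$. For $y$ in any bounded set, the integrand equals $\exp\{-y^2/2+O(|y|^3/\sqrt\lambda)\}$. It is dominated by $e^{-2y^2/\pi^2}$ throughout. The integral in (B.2) is therefore $\sqrt{2\pi/\Psi''(u)}\,\{1+o(1)\}$, uniformly in $l$ and over $\mathcal G$. So all these coefficients are positive for large $\lambda$.

For $l>\Psi'(u_0)$, use (B.2) with $u=u_0$. Summing the geometric series and using the lower bound on $\Psi''$,

$$
\sum_{l>\Psi'(u_0)}|a_l|\le\frac{e^{\Psi(u_0)-u_0\Psi'(u_0)}}{1-e^{-u_0}}\le Ce^{-u_0^2\lambda/(8B_0)}.
$$

The terms with $l<\Psi'(-u_0)$ are bounded in the same way with $u=-u_0$. Since $\sum_la_l=1$, it follows that $\mathsf H\le1+Ce^{-c\lambda}$ on $\mathcal G$.

It remains to control $\mathcal G^c$. Put $g_x(p)=|1-p+pe^{\mathrm ix}|^2$. By (B.1), $\int(g_x-1)\,d\nu\le0$. Therefore

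$$
\mathbb E\Big\{(n'+1)\prod_ig_x(p_i)\Big\}=\Big(1+\int g_x\,d\nu\Big)\exp\Big\{\int(g_x-1)\,d\nu\Big\}\le1+B_0\lambda.
$$

Since $\mathsf H^2\le(n'+1)\sum_la_l^2$, averaging over $x$ and using Parseval's identity gives $\mathbb E\mathsf H^2\le1+B_0\lambda$. By the Cauchy–Schwarz inequality, $\mathbb E(\mathsf H1_{\mathcal G^c})\le Ce^{-c\lambda}$, after decreasing $c$. ∎

### B.2 Moving records within a cell

The next lemma provides a way to move records that preserves polynomial densities. It corrects the Bernstein–Durrmeyer operator (Derriennic, 1981).

**Lemma B.2.** *There are an integer $J_0$ and functions $\beta_j\ge0$ and $\psi_j$ on $[0,1]^d$, for $j=1,\dots,J_0$, depending only on $(d,s,\delta)$, such that*

$$
\sum_j\beta_j=1,\qquad\int\beta_j=\int\psi_j=\frac1{J_0},\qquad|\psi_j-\beta_j|\le\frac\delta{J_0}.
$$

*Moreover, the operator $\mathcal Ug=J_0\sum_j(\int g\psi_j)\beta_j$ fixes every polynomial of degree at most $\lceil s\rceil$ in each variable.*

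*Proof.* Let the $\beta_j$ be the tensor Bernstein polynomials of degree $d'$, so that $J_0=(d'+1)^d$. Put $\mathcal Dg=J_0\sum_j(\int g\beta_j)\beta_j$. In one dimension, $\mathcal D$ sends $x^a$ to

$$
\frac{\mathbb E\{(Z+1)\cdots(Z+a)\}}{(d'+2)\cdots(d'+a+1)},\qquad Z\sim\mathrm{Bin}(d',x).
$$

This is a polynomial of degree at most $a$, and it tends to $x^a$ as $d'\to\infty$. Thus $\mathcal D$ preserves the stated finite-dimensional space of polynomials, and converges to the identity on it.

Let $\Pi$ be the orthogonal projection onto that space. For large $d'$, the operator $\mathcal E=(\mathcal D^{-1}-I)\Pi$ is defined, and its kernel is bounded by $\delta$ in absolute value. Set

$$
\psi_j(x)=\beta_j(x)+\int\beta_j(x')\mathcal E(x',x)\,dx'.
$$

Then $|\psi_j-\beta_j|\le\delta/J_0$, and $\mathcal U=\mathcal D(I+\mathcal E)$ fixes the polynomials. Finally, $\mathcal E1=0$ gives $\int\psi_j=1/J_0$. ∎

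Put $b_j=(\beta_j+\delta/J_0)/(1+\delta)$. Then

$$
\sum_jb_j=1,\qquad\int b_j=1/J_0,\qquad|\psi_j|\le(1+\delta)b_j. \tag{B.3}
$$

**Lemma B.3.** *Let $g$ be a bounded complex function on $[0,1]^d$, and put $\bar g_j=J_0\int g\beta_j$. For $|t|\le1+\delta$,*

$$
\sum_j\int b_j\left|tg+(1-t)\frac{\psi_j}{b_j}\bar g_j\right|^2\le(1+12\sqrt\delta)^2\int|g|^2.
$$

*Proof.* Normalize so that $\int|g|^2=1$. Under the probability measure $\beta_j(x)\,dx$ on pairs $(x,j)$, the number $\bar g_j$ is the conditional mean of $g$ given $j$. Hence $a:=J_0^{-1}\sum_j|\bar g_j|^2\le1$, and orthogonality gives

$$
\sum_j\int\beta_j|tg+(1-t)\bar g_j|^2=a+|t|^2(1-a)\le(1+\delta)^2.
$$

With $1/J_0$ in place of $\beta_j$, the same sum is at most $(|t|+|1-t|)^2\le25$. With $b_j$ in place of $\beta_j$, it is therefore at most $(1+\delta)^2+25\delta\le(1+6\sqrt\delta)^2$.

By (B.3) and the identity $\int\psi_j=1/J_0$,

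$$
\int b_j(\psi_j/b_j-1)^2\le\{(1+\delta)^2-1\}/J_0\le3\delta/J_0.
$$

Inserting the factors $\psi_j/b_j$ thus changes the square root of the sum by at most $|1-t|\sqrt{3\delta a}\le6\sqrt\delta$. ∎

### B.3 The upper bound in Theorem 3

*Construction.* Take $r=\bar r$. The last term in (A.2) is then exponentially small, and so at most $\alpha/2$ for large $n$.

Partition $\mathcal X$ into $k$ cells of equal measure, each a cube with fixed values of the discrete coordinates. Take the finest such regular partition with $\lambda:=n/k\ge C_1\log n$, where $C_1$ is chosen below. Then $k$ is of order $n/\log n$. Copy the functions of Section B.2 onto each cell by an affine change of variable, and extend them by zero. This gives $kJ_0$ labels in all. Let $F_j$ be the probability measure with density proportional to $\beta_j$.

Give record $i$ the label $J_i=j$ with probability $b_j(X_i)$, using independent randomization. Put $U_i=\psi_{J_i}(X_i)/b_{J_i}(X_i)$ and

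$$
K_i(t)=[*]+rW_i\big\{t([X_i]-[*])+(1-t)U_i(F_{J_i}-[*])\big\}.
$$

The label is irrelevant when $W_i=0$, so $K_i(t)$ can be formed from the observed data. We now verify the hypotheses of Lemma A.2. All $o(1)$ terms below are uniform over $\mathcal P_s$.

*Accuracy.* Under Assumption 2, the ratio of the largest to the smallest value of $f$ in a cell is $1+o(1)$. Let $g(*)=0$ and $|t|\le1+\delta$. Applying (3) and Lemma B.3 in each cell gives

$$
\mathbb E|K_i(t)g|^2\le r\kappa(1+12\sqrt\delta)^2\{1+o(1)\}\,Q|g|^2\le\vartheta\,Q|g|^2
$$

for large $n$. With $\mathcal U$ applied cell by cell, we also have

$$
\mathbb EK_i(t)g-Qg=r(1-t)\int g\,(\mathcal Uf-f).
$$

By (B.3), $\mathcal U$ has norm at most $1+\delta$ on bounded functions. It fixes the Taylor polynomial of $f$ in each cell, so $\|\mathcal Uf-f\|_\infty\le Ck^{-s/d}$. Since $f\ge1/B$, the measure $K_i(t)$ is $h$-accurate with $h=Ck^{-s/d}$. At $t=1$ it is $0$-accurate.

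*Total variation.* Fix $t\in[0,t_0]$, so that $trW_i\le\delta/2$. Given the data and labels, draw independent $I_i\sim\mathrm{Bernoulli}(trW_i)$, and put

$$
p_i=(1-I_i)\frac{(1-t)rW_iU_i}{1-trW_i}.
$$

These numbers are uniformly bounded. The measure $K_i(t)$ is the average over $I_i$ of

$$
I_i[X_i]+(1-I_i)\{(1-p_i)[*]+p_iF_{J_i}\}.
$$

Passing to multisets turns products of measures into convolutions, and the total variation norm is submultiplicative under convolution. The factors with $I_i=1$ have norm one. The remaining factors with label $j$ convolve to a signed mixture, in which $l$ independent draws from $F_j$ receive the coefficient of $z^l$ in $\prod_{i:J_i=j}(1-p_i+p_iz)$. Let $\mathsf H_j$ be the sum of the absolute values of these coefficients. Then

$$
\mathbb E\|\Lambda_t\|\le\mathbb E\prod_j\mathsf H_j. \tag{B.4}
$$

To bound the right side, temporarily let the number of records be Poisson with mean $n$. The values $p_i$ belonging to different labels then form independent Poisson processes, with intensities $\nu_j$. Each $\nu_j$ has mass $n\int fb_j\le B\lambda/J_0$.

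Let $f_j$ be the infimum of $f$ on the cell of label $j$. By (3) and (B.3),

$$
\int p\,d\nu_j=n(1-t)r\int f\psi_j=\frac{(1-t)r\lambda f_j}{J_0}\{1+o(1)\},
$$

$$
\int p^2\,d\nu_j\le\frac{(1-t)r\lambda f_j}{J_0}\cdot\frac{r\kappa(1+\delta)^2}{1-\delta/2}\{1+o(1)\}.
$$

Since $(1+\delta)^2/(1-\delta/2)\le(1+12\sqrt\delta)^2$, condition (A.1) gives $\int p(1-p)\,d\nu_j\ge c\lambda$ for large $n$. Lemma B.1 thus applies with a constant $B_0$ that does not depend on $j$, $t$ or $C_1$. For $C_1$ large enough, in the Poisson model,

$$
\mathbb E\prod_j\mathsf H_j\le(1+Ce^{-c\lambda})^{kJ_0}\le2.
$$

A Poisson variable with mean $n$ equals $n$ with probability at least $1/(e\sqrt n)$. Conditioning on this event shows that the right side of (B.4) is at most $H=2e\sqrt n$.

Lemma A.2 and (A.2) now give a conversion that satisfies (2), with

$$
\log M\le C\{nk^{-2s/d}+\log n\}\le C\,n^{1-2s/d}(\log n)^{2s/d}.\qquad∎
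$$
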